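# Sharp Oracle Conditions for the Generalized Double Pareto Posterior Mode with Unknown Variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* Armagan, Dunson, and Lee gave sufficient conditions for the generalized double Pareto posterior mode to have the oracle property when the dimension $p$ is fixed and the error variance is held fixed. We study the joint mode of the coefficients and the variance, in any dimension and with no cap on the model size. For normalized Gaussian designs with $p\ge n$, we find four conditions that are sufficient and, up to boundary cases, necessary. In particular, the shape parameter has a sharp threshold at $p/n$. A finite-sample theorem covers arbitrary dependence among the inactive predictors and allows the number of active predictors to be proportional to $n$. For fixed $p$ we characterize all hyper-parameter sequences that give the oracle property.

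*Key words and phrases:* Heavy tails, high-dimensional regression, logarithmic penalty, oracle property, posterior mode, unknown variance.

## 1. Introduction

An estimator has the oracle property if it finds the active predictors and then behaves like least squares on them (Fan and Li (2001)). For concave penalties in high dimensions, the property has been studied by Fan and Lv (2011), by Loh and Wainwright (2017) and, for global minimizers, by Zhang and Zhang (2012).

The logarithmic penalty (Candès, Wakin, and Boyd (2008)) arises from the generalized double Pareto (GDP) prior of Armagan, Dunson, and Lee (2013). Their Theorem 1 concerns fixed $p$, with shape $\alpha\to\infty$, $\alpha=o(\sqrt n)$, and scale $\eta$ such that $\sqrt n\,\eta$ converges. The closest later work is by Ghosh, Gupta, and Ghosh (2026). They treat a pilot-weighted logarithmic penalty, proving the oracle property for fixed $p$ and support recovery in high dimensions, with conditions for global optimality.

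None of these results estimates the error variance together with the coefficients, although that is what the algorithm of Armagan, Dunson, and Lee does. Joint estimation is well understood for the $\ell_1$ penalty (Städler, Bühlmann, and van de Geer (2010), Sun and Zhang (2012)). Sardy, van Cutsem, and van de Geer (2026) calibrate nonconvex criteria without knowing the variance, and report a phase transition in simulations. Ndaoud and Tsybakov (2020) recover a support of size $s$ with $s$ and the variance unknown, using a two-stage procedure that requires $n\gtrsim s\log(ep/s)$.

The difficulty for a likelihood with a slowly growing penalty is that $n$ predictors can interpolate the data and drive the variance estimate to zero. Information criteria avoid this by restricting the model size or inflating the penalty on large models (Chen and Chen (2008), Baraud, Giraud, and Huet (2009)). Moreover, Moran, Ročková, and George (2019) show that priors scaled by the error variance can badly underestimate it, and they caution against using such priors for modal estimation.

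We determine when the unrestricted joint GDP mode nevertheless has the oracle property. Our contributions are (i) the exact boundary for Gaussian designs with $p\ge n$, with sharp constants for the shape, the threshold and the signal strength, (ii) a finite-sample theorem for arbitrary designs, with the same two constants for the hyper-parameters and without the restriction $s\log p\lesssim n$, (iii) a choice of hyper-parameters depending only on $n$ and $p$, and (iv) a necessary and sufficient condition under the original fixed-dimensional assumptions. The main tool is an inequality, valid for every design, that bounds the profiled GDP posterior by a spike-and-slab mixture. To our knowledge, the oracle property of the joint mode has not been established before.

## 2. The Posterior Mode and Its Penalty

Let $y=X\beta^*+\sigma_*\epsilon$, where $X$ is $n\times p$ and the $\epsilon_i$ are independent and identically distributed with mean 0 and variance 1. Let $\mathcal A$ be the support of $\beta^*$ and $s=|\mathcal A|$. Take independent priors $\beta_j\mid\sigma\sim\mathrm{GDP}(\sigma\eta/\alpha,\alpha)$ with $\alpha,\eta>0$, and $\pi(\sigma^2)\propto1/\sigma^2$. With $N=n+p+2$, the negative log posterior density of $(\beta,\sigma^2)$ is, up to a constant,
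$$
L(\beta,\sigma)=N\log\sigma+\frac{\|y-X\beta\|^2}{2\sigma^2}+(\alpha+1)\sum_{j=1}^p\log\Big(1+\frac{|\beta_j|}{\sigma\eta}\Big).
$$
A *mode* $(\hat\beta,\hat\sigma)$ is a global minimizer of $L$ over $\mathbb R^p\times(0,\infty)$. This is the target of the algorithm in Section 4.4 of Armagan, Dunson, and Lee (2013).

Put
$$
b=\frac{(\alpha+1)n}{N},\qquad g=\frac{n\eta}{\sqrt N},\qquad P(x)=b\log\Big(1+\frac{|x|}{g}\Big),
$$
and extend $P$ to vectors by summing over coordinates. Let $Z=X/\sqrt n$, with columns $z_j$. Let $t=\sqrt n\beta^*/\sigma_*$ and $t_{\min}=\min_{j\in\mathcal A}|t_j|$. In the variables $u=\sqrt n\beta/\sigma_*$ and $\tau=(\sigma/\sigma_*)\sqrt{N/n}$, the function $nL/N$ equals, up to a constant,
$$
G(u,\tau)=n\log\tau+\frac{\|Zt+\epsilon-Zu\|^2}{2\tau^2}+P(u/\tau).
$$
Note that $b>1$ exactly when $\alpha>(p+2)/n$.

**Proposition 1.** *If $X$ has rank $n$ and $b<1$, there is no mode.*

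*Proof.* Some $u$ with at most $n$ nonzero entries fits the data exactly. For $\tau<1$ we have $G(u,\tau)\le n(1-b)\log\tau+P(u)$, which tends to $-\infty$ as $\tau\to0$. ∎

In particular, the usual default $\alpha=1$ gives no mode for such designs.

The threshold of the penalty (Antoniadis and Fan (2001), Zhang and Zhang (2012)) is
$$
\lambda=\inf_{x>0}\{x/2+P(x)/x\}.
$$
Zero minimizes $x\mapsto(\xi-x)^2/2+P(x)$ if and only if $|\xi|\le\lambda$, and a nonzero minimizer requires $|\xi|\ge\lambda$.

**Proposition 2.** *For $x>0$ and $a\ge1$,*

- *(a) $P(x)\ge\lambda x-x^2/2$, $\ \lambda\le b/g$, and $\min\{P(1),\sqrt{2P(1)}\}\le\lambda\le P(1)+1/2$;*
- *(b) $P(ax)\le aP(x)$ and $P(ax)\le P(x)+b\log a$;*
- *(c) $P(x)\le\lambda^2/2+b\log(1+\lambda x/b)$;*
- *(d) $\lambda\le\sqrt{2P(x)}+P'(x)$.*

*Also, for $\theta\ne0$, real $x$ and $0<\rho\le1/2$,*
$$
P(\theta+x)-P(\theta)-P'(\theta)x\ge-\Big\{\frac{P(\theta)}{(1-\rho)^2}+\frac b{2\rho^2}\Big\}\frac{x^2}{\theta^2}.\tag{2.1}
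$$

*Proof.* The lower bound on $\lambda$ in (a) follows from $P(x)\ge xP(1)$ for $x\le1$ and $P(x)\ge P(1)$ for $x\ge1$. The rest of (a) and (b) is immediate.

For (c), let $x_1\ge0$ attain the infimum defining $\lambda$, with the value $b/g$ assigned at zero. Then $P(x_1)=\lambda x_1-x_1^2/2\le\lambda^2/2$ and $b/(g+x_1)=\lambda-x_1\le\lambda$. Now use $P(x)-P(x_1)\le b\log\{1+x/(g+x_1)\}$.

For (d), concavity gives $P(w)\le P(x)+wP'(x)$ for $w>0$. Hence $\lambda\le w/2+P(x)/w+P'(x)$, and we minimize over $w$.

If $|x|\le(1-\rho)|\theta|$, then (2.1) follows from $|P''|\le b/(\rho\theta)^2$ between $\theta$ and $\theta+x$. Otherwise the left side is at least $-P(\theta)-b|x/\theta|$, and we use $1<|x/\theta|/(1-\rho)$ and $1/(1-\rho)\le1/(2\rho^2)$. ∎

The next proposition lets us handle the inactive predictors without assumptions on their dependence.

**Proposition 3.** *Let $M$ be an $m\times q$ matrix whose columns have norm at most one.*

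*(a) For $0<\zeta\le1$, $v\in\mathbb R^m$ and $d\in\mathbb R^q$, there is a $\tilde d\in\mathbb R^q$ with*
$$
\tfrac12\|v-Md\|^2+\zeta P(d)\ge\tfrac12\|v-M\tilde d\|^2+\tfrac12\zeta^2\lambda^2\|\tilde d\|_0 .
$$

*(b) Let $\lambda\ge1$, $0<\gamma\le1$ and $\gamma b>1$. There is a measure $\nu$ on $\mathbb R^m$ such that, for every $v$,*
$$
\sup_d\exp\big[-\gamma\{\tfrac12\|v-Md\|^2+P(d)\}\big]\le\int e^{-\gamma\|v-a\|^2/2}\,\nu(da),
$$
*and*
$$
\log\nu(\mathbb R^m)\le4q\,e^{-\gamma\lambda^2/2}\Big(\lambda+\frac{g+\lambda}{\gamma b-1}\Big).
$$

Part (a) is the exact relaxation argument of Soubies, Blanc-Féraud, and Aubert (2015). Part (b) is in the spirit of the spike-and-tails envelope that Miyaguchi and Yamanishi (2019) construct for the $\ell_1$ penalty. Their bound involves the largest curvature of the loss, whereas ours involves only the column norms.

*Proof.* (a) Let $H(x)=\zeta\lambda|x|-x^2/2$ for $|x|\le\zeta\lambda$, and $H(x)=\zeta^2\lambda^2/2$ otherwise. Then $\zeta P\ge H$. In each coordinate, $\frac12\|v-Md\|^2+\sum_jH(d_j)$ is concave on $[-\zeta\lambda,0]$ and on $[0,\zeta\lambda]$. Entries inside these intervals can therefore be moved to an endpoint, one at a time, without increasing this function. Every nonzero entry then costs $\zeta^2\lambda^2/2$.

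(b) Let $\phi(x)=\min_w\{(x-w)^2/2+P(w)\}$. This function is even and equals $x^2/2$ on $[-\lambda,\lambda]$. Since $\phi(x)-x^2/2$ is a minimum of affine functions, $\phi$ is locally Lipschitz, with $\phi'(x)=x-\hat w$ almost everywhere for a minimizer $\hat w$. For $x>\lambda$ we have $0<\hat w<x$, so $x-\hat w=P'(\hat w)\ge b/(g+x)$. Integrating, for $|x|>\lambda$,
$$
e^{-\gamma\phi(x)}\le\psi(x):=e^{-\gamma\lambda^2/2}\min\Big\{1,\Big(\frac{g+\lambda}{g+|x|}\Big)^{\gamma b}\Big\}.
$$
For $x>\lambda\ge1$, monotonicity gives $\int_{x-1}^xe^{-\gamma(x-w)^2/2}\psi(w)\,dw\ge\psi(x)/2$. Let $\mu$ be a unit mass at zero plus the density $2\psi$. Then
$$
e^{-\gamma\phi(x)}\le\int e^{-\gamma(x-w)^2/2}\mu(dw)\quad\text{for all }x,
$$
and $\mu(\mathbb R)=1+4e^{-\gamma\lambda^2/2}\{\lambda+(g+\lambda)/(\gamma b-1)\}$.

Splitting $v$ along a unit vector and its orthogonal complement proves the claim for a single unit column. In general, discard the zero columns and normalize the others, which can only increase the supremum. Apply the one-column bound to each coordinate in turn, using $\sup\int\le\int\sup$. The resulting $\nu$ is the image of a product of copies of $\mu$. ∎

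## 3. Oracle Properties

Let $\hat\beta^\circ$ be the least squares estimator supported on $\mathcal A$. We say that the mode has the *oracle property* if, with probability tending to one, a mode exists and every mode has support $\mathcal A$, and if
$$
\|X(\hat\beta-\hat\beta^\circ)\|/\sigma_*\to0
$$
in probability, uniformly over modes. Under normal errors this gives $a'(X_{\mathcal A}'X_{\mathcal A})^{1/2}(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})/\sigma_*\to\mathrm N(0,1)$ in distribution for every sequence of unit vectors $a$. The results of this section are proved in Section 5.

### 3.1. The Exact Boundary

**Theorem 1.** *Let the columns of $X$ be independent and uniform on the sphere of radius $\sqrt n$, and let $\epsilon\sim\mathrm N(0,I_n)$ be independent of $X$. Suppose that $n\to\infty$ with $p\ge n$, $s\ge1$, $s\log p=o(n)$ and $P(t)=o(n)$. The sequences $\alpha$ and $\eta$ are otherwise arbitrary.*

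1. *The mode has the oracle property if*
$$
\liminf b>1,\qquad\liminf\frac{\lambda^2}{2\log p}>1,\qquad\liminf\frac{t_{\min}}\lambda>1,\qquad b^2\sum_{j\in\mathcal A}t_j^{-2}\to0.\tag{3.1}
$$
2. *If the mode has the oracle property, then (3.1) holds with $\ge$ in place of each $>$, and $N\hat\sigma^2/(n\sigma_*^2)\to1$ in probability.*

**Remark 1.** The first condition says that $\liminf\alpha n/p>1$. Under (3.1), $\hat\sigma^2$ underestimates the variance, in line with Moran, Ročková, and George (2019). It does so by the known factor $n/N$, and the coefficient estimates are unharmed.

**Remark 2.** For fixed $b$ and $g\to0$, we have $\lambda^2\sim2b\log(1/g)$. Proposition 2(a) gives the lower bound, and the choice $x=\sqrt{2P(1)}$ gives the upper bound. Thus $b=2$ and $g=p^{-(1+\delta)/2}$ meet the first three conditions whenever $t_{\min}\ge(1+\delta)\sqrt{2\log p}$. This is the constant that Roy, Tewari, and Zhu (2022) obtain for best subset selection with known sparsity. Here neither $s$ nor $\sigma_*$ is used.

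### 3.2. Arbitrary Designs

Define
$$
\kappa(k)=\inf\{\|Zd\|:\ \|d_{\mathcal A}\|=1,\ \|d_{\mathcal A^c}\|_0\le k\}.
$$
As with the identifiability margin of Guo, Zhu, and Fan (2020), this measures only how well inactive predictors can imitate active ones. The inactive predictors may be collinear or even repeated.

**Theorem 2.** *For each $\delta\in(0,1]$ there are constants $c,C>0$, depending only on $\delta$, with the following property. Let $p\ge2$, $s\ge1$, $\|z_j\|\le1$ for all $j$, and $\epsilon\sim\mathrm N(0,I_n)$. Suppose that*

- *(B1) $b\ge1+\delta$ and $\lambda^2\ge2(1+\delta)\log p$;*
- *(B2) $bs\le cn$, and $\kappa=\kappa(k)>0$ for some $k\ge CP(t)/\lambda^2$;*
- *(B3) $\kappa t_{\min}\ge C\Lambda\exp(Cs\Lambda^2/n)$, where $\Lambda^2=\lambda^2+b\log(e/\kappa)$;*
- *(B4) $B:=b\kappa^{-1}(\sum_{j\in\mathcal A}t_j^{-2})^{1/2}\le c\lambda$.*

*Then, with probability at least $1-Ce^{-c\lambda^2}-Ce^{-cn}$, a mode exists and every mode satisfies*
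$$
\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta^*),\qquad\|X(\hat\beta-\hat\beta^\circ)\|\le C\sigma_*B .
$$
*In particular, the oracle property holds if also $n,\lambda\to\infty$ and $B\to0$.*

*The same conclusions hold for errors with a density bounded by $K$ and with $\mathbb Ee^{x\epsilon_i}\le e^{Kx^2/2}$ for all $x$, provided that also $\lambda^2\ge C\log p$. The constants then depend on $\delta$ and $K$.*

Theorem 2 allows $s\log p$ to be much larger than $n$. To illustrate, take $b=2$ and $g=1/p$, that is,
$$
\alpha=1+\frac{2(p+2)}n,\qquad\eta=\frac{\sqrt{n+p+2}}{np}.\tag{3.2}
$$

**Corollary 1.** *Let $X$ and $\epsilon$ be distributed as in Theorem 1, let $n,p\to\infty$, and suppose that $\max_j|t_j|\le p^K$ for a fixed $K$. There are $c,C>0$, depending only on $K$, such that the mode under (3.2) has the oracle property whenever $1\le s\le cn$ and*
$$
m_n:=t_{\min}^2\exp(-Cs\log p/n)\quad\text{satisfies}\quad m_n\ge C\log p,\qquad m_n/s\to\infty .
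$$
*Conversely, let $s\le\sqrt p$ and take any design with $\|z_j\|\le1$. Suppose some estimator recovers the support with probability tending to one, uniformly over all $t$ with $s$ nonzero entries equal to $\pm t_{\min}$. Then eventually $t_{\min}^2\ge\frac12(\log p)\exp\{s\log p/(4n)\}$.*

**Remark 3.** The condition $m_n/s\to\infty$ follows from $m_n\ge C\log p$ if $s=o(\log p)$. It can be absorbed by enlarging $C$ if $s\log p\ge n\log n$. In both regimes, for $s\le\sqrt p$, the single choice (3.2) matches the lower bound up to the constants in front and in the exponent.

### 3.3. Fixed Dimension

We return to the assumptions of Armagan, Dunson, and Lee (2013), under which the errors need only have finite variance.

**Theorem 3.** *Let $p\ge2$ and $\sigma_*$ be fixed. Let the rows of $X$ be the first $n$ terms of a fixed sequence, with $X'X/n\to\Omega$ positive definite. Let $\hat\beta$ be either the joint mode or a global minimizer of $L(\cdot,\sigma_*)$. The following are equivalent.*

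1. *For every fixed $\beta^*$, $\mathbb P\{\mathrm{supp}(\hat\beta)=\mathcal A\}\to1$ and $\sqrt n(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})\to\mathrm N(0,\sigma_*^2\Omega_{\mathcal A\mathcal A}^{-1})$ in distribution.*
2. *The hyper-parameters satisfy*
$$
(\alpha+1)\log\Big(1+\frac1{\sqrt n\,\eta}\Big)\to\infty,\qquad\alpha=o(\sqrt n),\qquad(\alpha+1)\log\Big(1+\frac1\eta\Big)=o(n).\tag{3.3}
$$

**Remark 4.** The conditions of their Theorem 1 imply (3.3) when $\sqrt n\,\eta$ has a positive limit. When the limit is zero, the last condition in (3.3) has to be added, as $\eta=e^{-n}$ shows. That condition also appears in Theorem 6.1 of Ghosh, Gupta, and Ghosh (2026), with a partial converse in their Proposition 6.3. Both earlier theorems require $\alpha\to\infty$, while (3.3) admits, for example, $\alpha=1$ and $\eta=1/n$.

## 4. Discussion

When $p\ge n$, the two hyper-parameters have separate roles. The shape must exceed $p/n$ to rule out interpolation, and the scale must then place the threshold above $\sqrt{2\log p}$. Under these two conditions no cap on the model size is needed.

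Three limitations remain. Theorem 1 does not settle the cases of equality in (3.1). The last condition in (3.1) requires $t_{\min}^2\gg s$ when the signals have equal size; this is a necessary cost of the logarithmic penalty, which penalties that become flat do not incur. Finally, our results concern the global mode, and we do not claim that the EM algorithm reaches it.

## 5. Technical Details

Throughout, $\|z_j\|\le1$ and $Z_{\mathcal A}$ has full column rank. Let $\Pi$ be the projection onto its column space, and put $W=(I-\Pi)Z$, $r=(I-\Pi)\epsilon$ and $u^\circ=\sqrt n\hat\beta^\circ/\sigma_*$. Writing $\theta=u^\circ/\tau$ and $d=(u-u^\circ)/\tau$, we have
$$
G(u,\tau)=n\log\tau+\tfrac12\|\Pi Zd\|^2+\tfrac12\|r/\tau-Wd\|^2+P(d_{\mathcal A^c})+P(\theta_{\mathcal A}+d_{\mathcal A}).\tag{5.1}
$$
For $0<\zeta\le1/4$, define
$$
Q(d)=\tfrac12\|\Pi Zd\|^2+\zeta\{\tfrac12\|Wd\|^2+P(d_{\mathcal A^c})\},\qquad R(d)=\tfrac12\|Zd\|^2+P(d_{\mathcal A^c}),
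$$
$$
D_\theta(d)=Q(d)+P(\theta_{\mathcal A}+d_{\mathcal A})-P(\theta).
$$
Then $Q\ge\zeta R$ and $D_\theta\ge-P(\theta)$. For $0<\tau_0<1$, consider three events.

- (E1) $\|\epsilon\|^2\le1.1n$.
- (E2) For every $T\subset\mathcal A^c$, the projection of $r$ onto the span of $W_T$ has squared norm at most $(1-\zeta)^2\tau_0^2\lambda^2|T|$.
- (E3) For every $\tau\le\tau_0$ and every $d$,
$$
n\log\tau+(1-2\zeta)\{\tfrac12\|r/\tau-Wd\|^2+P(d_{\mathcal A^c})\}>\tfrac12\|r\|^2+3\zeta n .
$$

Decreasing $\zeta$ can only enlarge these events.

**Lemma 1.** *Assume (B1), $p\ge2$ and normal errors. Let $\gamma=(1+\delta)^{-1/4}$ and $\gamma<\tau_0<1$. There are $\zeta,c,C>0$, depending only on $\delta$ and $\tau_0$, such that for $s\le cn$ the events (E1)–(E3) hold with probability at least $1-Ce^{-c\lambda^2}-Ce^{-cn}$.*

*Proof.* The bound for (E1) is a standard chi-squared tail bound. By (B1), $\log p\le\gamma^4\lambda^2/2$, $\gamma^4b\ge1$ and $\lambda\ge1$.

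For (E2), take $\zeta$ with $(1-\zeta)\tau_0\ge\gamma$. The Chernoff bound $\mathbb P(\chi_j^2>x)\le(1-\gamma)^{-j/2}e^{-\gamma x/2}$ shows that (E2) fails with probability at most
$$
\min\Big[1,\ \sum_{j\ge1}\{p(1-\gamma)^{-1/2}e^{-\gamma^3\lambda^2/2}\}^j\Big]\le Ce^{-(\gamma^3-\gamma^4)\lambda^2/2}.
$$

For (E3), let $\ell_0=\log(1/\tau_0)$ and consider the grid $\ell=\ell_0+i/n$, $i=0,1,\ldots$. Suppose that (E3) fails at $(\tau,d)$. Raise $\tau$ to the nearest grid value $e^{-\ell}$ while keeping $\tau d$ fixed. The term in braces does not increase, and $n\log\tau$ increases by at most one. With $\gamma'=\gamma(1-2\zeta)$, it follows that
$$
e^{\gamma\|r\|^2/2}\sup_d\exp\big[-\gamma'\{\tfrac12\|e^\ell r-Wd\|^2+P(d_{\mathcal A^c})\}\big]\ge e^{-\gamma n\ell-3\zeta n-1}.\tag{5.2}
$$

Take $\zeta\le(1-\gamma)/2$, so that $\gamma'\ge\gamma^2$, and apply Proposition 3(b) with $\gamma'$ and $M=W_{\mathcal A^c}$. Since $g+\lambda\le2b\lambda$ and $\gamma'b-1\ge(\gamma^2-\gamma^4)b$, the logarithm of the mass of $\nu$ is at most $C\lambda e^{-(\gamma^2-\gamma^4)\lambda^2/2}$. This is bounded by a constant.

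The vector $r$ is standard normal in a space of dimension $n-s$. Completing the square gives, for every $a$,
$$
\mathbb E\exp\{\gamma\|r\|^2/2-\gamma'\|e^\ell r-a\|^2/2\}\le(1-\gamma+\gamma'e^{2\ell})^{-(n-s)/2}.
$$
Put $f(\ell)=\frac12\log(1-\gamma+\gamma e^{2\ell})-\gamma\ell$. By Markov's inequality and $-\frac12\log(1-2\zeta)\le2\zeta$, the event (5.2) has probability at most
$$
C\exp\{5\zeta n+s\ell-(n-s)f(\ell)\}.
$$

The function $f$ is strictly convex, with $f(0)=f'(0)=0$. Hence $f(\ell)\ge c_0\ell$ for $\ell\ge\ell_0$, where $c_0=f(\ell_0)/\ell_0\in(0,1)$. If $s\le c_0n/4$, the last bound is at most $C\exp(5\zeta n-c_0n\ell/2)$. Taking $\zeta\le f(\ell_0)/20$ and summing over the grid,
$$
\mathbb P\{\text{(E3) fails}\}\le Ce^{-nf(\ell_0)/4}.\tag{5.3}
$$
The derivation of (5.3) is valid for every $\tau_0\in(0,1)$. ∎

**Lemma 2.** *(a) On (E2), $G(u,\tau)\ge G(u^\circ,\tau)+D_\theta(d)$ for all $u$ and all $\tau\ge\tau_0$.*

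*(b) On (E1) and (E3), if $\inf_dD_{u^\circ}(d)\ge-\zeta n$, then $G(u,\tau)>G(u^\circ,1)$ for all $u$ and all $\tau\le\tau_0$.*

*Proof.* (a) Let $v=r/\{(1-\zeta)\tau\}$. Proposition 3(a), with weight one on $P$, and (E2) give $\frac12\|v-Wd\|^2+P(d_{\mathcal A^c})\ge\frac12\|v\|^2$. Equivalently,
$$
r'Wd/\tau\le(1-\zeta)\{\tfrac12\|Wd\|^2+P(d_{\mathcal A^c})\}.
$$
Insert this in (5.1).

(b) Let $v=u-u^\circ=\tau d$. Since $\tau<1$, we have $P(u_{\mathcal A}/\tau)\ge P(u_{\mathcal A})\ge P(u^\circ)-\zeta n-Q(v)$. From $\frac12\|Wv\|^2\le\|r\|^2+\|r-Wv\|^2$ and (E1),
$$
Q(v)\le\tfrac12\|\Pi Zd\|^2+2\zeta n+2\zeta\{\tfrac12\|r/\tau-Wd\|^2+P(d_{\mathcal A^c})\}.
$$
Now (5.1) and (E3) give $G(u,\tau)>\frac12\|r\|^2+P(u^\circ)=G(u^\circ,1)$. ∎

We use the following observation to prove existence. Suppose that $G(u,\tau)>G(u^\circ,1)$ for all $u$ whenever $\tau\notin(\tau_0,\tau_1)$. Then a mode $(\hat u,\hat\tau)$ exists, and every mode has $\tau_0<\hat\tau<\tau_1$. Indeed, $G$ is continuous and tends to infinity with $\|u\|$, uniformly over $\tau\in[\tau_0,\tau_1]$.

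**Lemma 3.** *Assume (E2), let $\tau\ge\tau_0$, and suppose that $\theta_j\ne0$ for $j\in\mathcal A$. Suppose that, for some $\omega>0$,*

- *(C1) $Q(d)\ge\omega\|d_{\mathcal A}\|^2$ whenever $Q(d)\le P(\theta)$;*
- *(C2) $P(\theta_j+x)-P(\theta_j)-P'(\theta_j)x\ge-(1-\zeta)\omega x^2$ for all $x$ and all $j\in\mathcal A$.*

*Let $V=b\,\omega^{-1/2}(\sum_{j\in\mathcal A}\theta_j^{-2})^{1/2}$. Then every minimizer $u$ of $G(\cdot,\tau)$ satisfies $\|Z(u-u^\circ)\|^2\le2\tau^2V^2/\zeta^3$. If moreover $8V^2<\zeta^5\lambda^2$ and $V<\zeta\sqrt\omega\min_{j\in\mathcal A}|\theta_j|$, then $\mathrm{sgn}(u)=\mathrm{sgn}(u^\circ)$.*

*Proof.* By Lemma 2(a), $D_\theta(d)\le0$, so $Q(d)\le P(\theta)$. Conditions (C1) and (C2), with $|P'(\theta_j)|\le b/|\theta_j|$, then give $0\ge\zeta Q(d)-V\sqrt{Q(d)}$. Hence
$$
Q(d)\le V^2/\zeta^2,\qquad R(d)\le V^2/\zeta^3,\qquad\|d_{\mathcal A}\|\le V/(\zeta\sqrt\omega).
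$$
This proves the first claim and the agreement of signs on $\mathcal A$.

Suppose that $d_j\ne0$ for some $j\notin\mathcal A$. Stationarity and (E2) give
$$
P'(|d_j|)=|z_j'(r/\tau-Zd)|\le(1-\zeta)\lambda+\sqrt{2R(d)}.
$$
By Proposition 2(d), $\zeta\lambda\le2\sqrt{2R(d)}$. This contradicts $8V^2<\zeta^5\lambda^2$. ∎

**Proof of Theorem 1.** The singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)). Let $k\log p=o(n)$. By a union bound and normalization of the columns, with probability tending to one, all Gram matrices of at most $k$ columns of $Z$ are uniformly within $o(1)$ of the identity in operator norm. This applies in particular to $Z_{\mathcal A}$.

*Sufficiency.* Choose $\delta\in(0,1]$ so that (B1) and $t_{\min}\ge(1+\delta)\lambda$ hold for large $n$. Fix $\tau_0=1-\rho\in(\gamma,1)$, put $\tau_1=1/\tau_0$, and take $\zeta\le\rho$ as in Lemma 1. The statements below hold with probability tending to one.

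By Chebyshev's inequality and $\sum_{\mathcal A}t_j^{-2}\to0$, we have $|u_j^\circ-t_j|\le\rho|t_j|$ for all $j\in\mathcal A$. Thus $P(\theta)\le3P(t)=o(n)$ for $\tau\ge\tau_0$, and Lemma 2(b) applies. For $\tau\ge\tau_1$, Lemma 2(a) and $D_\theta\ge-P(\theta)$ give
$$
G(u,\tau)-G(u^\circ,1)\ge n\log\tau-\tfrac12\|r\|^2(1-\tau^{-2})-P(u^\circ).
$$
This is positive, because $\|r\|^2/n\to1$ and $\log\tau-(1-\tau^{-2})/2$ is positive and increasing for $\tau>1$. So a mode exists and $\tau_0<\hat\tau<\tau_1$. We check the conditions of Lemma 3 for all $\tau$ in this interval.

For (C1), let $Q(d)\le P(\theta)$ and apply Proposition 3(a) with $M=\{\Pi+\sqrt\zeta(I-\Pi)\}Z_{\mathcal A^c}$ and $v=-Z_{\mathcal A}d_{\mathcal A}$. We obtain $\tilde d$ with
$$
\tilde d_{\mathcal A}=d_{\mathcal A},\qquad\|\tilde d_{\mathcal A^c}\|_0\le\frac{6P(t)}{\zeta^2\lambda^2}=o\Big(\frac n{\log p}\Big),\qquad2Q(d)\ge\|\Pi Z\tilde d\|^2+\zeta\|W\tilde d\|^2 .
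$$
Near orthonormality gives $\|\Pi Z_{\mathcal A^c}\tilde d_{\mathcal A^c}\|\le o(1)\|W\tilde d\|$. Therefore
$$
\{1-o(1)\}\|d_{\mathcal A}\|\le\|\Pi Z\tilde d\|+o(1)\|W\tilde d\|\le\{1+o(1)\}\sqrt{2Q(d)},
$$
and (C1) holds with $\omega=(1-\rho)/2$.

For (C2), note that $|\theta_j|\ge(1-\rho)^2(1+\delta)\lambda\ge\lambda$ and that $b/\theta_j^2\to0$ uniformly on $\mathcal A$. By Proposition 2(c), $P(\theta_j)/\theta_j^2\le\lambda^2/(2\theta_j^2)+o(1)$. The coefficient of $-x^2$ in (2.1) is therefore at most
$$
\frac1{2(1-\rho)^6(1+\delta)^2}+o(1)<\frac{(1-\rho)^2}2\le(1-\zeta)\omega,
$$
since $1-\rho>\gamma$. Finally, $V\to0$ by (3.1), and Lemma 3 gives the oracle property.

*Necessity.* The design has rank $n$ almost surely, so Proposition 1 gives $b\ge1$ for large $n$. The residual $\hat r=r-Z(\hat u-u^\circ)$ satisfies $\|\hat r-r\|=o_p(1)$. From $G(\hat u,\hat\tau)\le G(t,1)$ we get
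$$
\log\hat\tau+\frac{1+o_p(1)}{2\hat\tau^2}\le\frac12+o_p(1).
$$
Hence $\hat\tau\to1$ in probability, which is the claim about $\hat\sigma$.

Each $\hat u_j/\hat\tau$ minimizes $(\xi_j-x)^2/2+P(x)$, where $\xi_j=(\hat u_j+z_j'\hat r)/\hat\tau$. So $|\xi_j|\le\lambda$ off $\mathcal A$ and $|\xi_j|\ge\lambda$ on $\mathcal A$. The inactive columns are independent of $r$. They can be written as standard normal vectors divided by their norms, and these norms are uniformly $\{1+o_p(1)\}\sqrt n$. Consequently
$$
\max_{j\notin\mathcal A}|z_j'r|=\{1+o_p(1)\}\sqrt{2\log p},
$$
and $\liminf\lambda^2/(2\log p)\ge1$. At an index attaining $t_{\min}$ we have $\hat\tau\xi_j=t_j+O_p(1)$. Thus $\liminf t_{\min}/\lambda\ge1$, and in particular $t_{\min}\to\infty$.

For $j\in\mathcal A$, stationarity gives $|z_j'\hat r|=b\hat\tau^2/(g\hat\tau+|\hat u_j|)$. Since $\|Z_{\mathcal A}'\hat r\|=o_p(1)$, we obtain $b^2\sum_{\mathcal A}(g+|\hat u_j|)^{-2}=o_p(1)$.

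Let $J=\{j\in\mathcal A:|u_j^\circ-t_j|\le|t_j|/2\}$. By Chebyshev's inequality, each $j\in\mathcal A$ lies outside $J$ with uniformly vanishing probability. By Markov's inequality, $J$ then carries at least half of $\sum_{\mathcal A}(g+|t_j|)^{-2}$ with probability tending to one. Also $|\hat u_j|\le2|t_j|$ on $J$, because $\|\hat u-u^\circ\|=o_p(1)$. Hence $b^2\sum_{\mathcal A}(g+|t_j|)^{-2}\to0$. As $g\le b/\lambda=o(b)$, this forces $g=o(t_{\min})$, and the last condition in (3.1) follows. ∎

**Proof of Theorem 2.** Take $\tau_0=\sqrt\gamma$ and $\zeta$ from Lemma 1. Each $u_j^\circ$ has variance at most $\kappa^{-2}$. Outside an event of probability $2pe^{-\lambda^2/2}\le2e^{-c\lambda^2}$, we therefore have
$$
|u_j^\circ-t_j|\le\lambda/\kappa\le|t_j|/2,\qquad j\in\mathcal A.\tag{5.4}
$$
We work on (E1)–(E3) and (5.4), and note that $\kappa\le1$.

We first verify (C1). For $\tau\ge\tau_0$ we have $P(\theta)\le2P(t)/\tau_0$. If $Q(d)\le P(\theta)$, Proposition 3(a) gives $\tilde d$ with $\tilde d_{\mathcal A}=d_{\mathcal A}$ and
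$$
\frac{2P(t)}{\zeta\tau_0}\ge R(d)\ge\tfrac12\|Z\tilde d\|^2+\tfrac12\lambda^2\|\tilde d_{\mathcal A^c}\|_0 .
$$
By (B2), $\|\tilde d_{\mathcal A^c}\|_0\le k$. So (C1) holds for all $\tau\ge\tau_0$, with $\omega=\zeta\kappa^2/2$.

Next we bound $D_\theta$ from below. Let $x_0=C_1\Lambda/\kappa$ with $C_1\ge1$. By Proposition 2(b) and (c),
$$
P(x_0)\le\lambda^2/2+\lambda\Lambda+b\log(C_1/\kappa)\le(2+\log C_1)\Lambda^2 .
$$
We can therefore fix $C_1$, depending only on $\zeta$, so that $4P(x_0)+2b\le\omega x_0^2/2$.

Suppose that $|\theta_j|\ge x_0$. Since $P(x)/x^2$ decreases, the right side of (2.1) with $\rho=1/2$ is at least $-\omega x^2/2$. This gives the inequality in (C2), and also
$$
\omega x^2+P(\theta_j+x)-P(\theta_j)\ge\omega x^2/2-b|x|/x_0\ge-b/8 .
$$
If instead $|\theta_j|<x_0$, the left side is at least $-P(x_0)$. By (5.4), all $|\theta_j|$ with $j\in\mathcal A$ are at least $x_0$ when $\tau\le\tau_2:=t_{\min}/(2x_0)$. Using (C1) when $Q(d)\le P(\theta)$, and $D_\theta(d)>0$ otherwise, we obtain
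$$
\inf_dD_\theta(d)\ge-bs/8-sP(x_0)\,1\{\tau>\tau_2\},\qquad\tau\ge\tau_0.\tag{5.5}
$$
For large $C$, (B3) gives $\log\tau_2\ge1+4sP(x_0)/n$.

We can now locate $\hat\tau$. Take $c\le\min(0.1,8\zeta)$. At $\tau=1$, (5.5) shows that Lemma 2(b) applies, which excludes $\tau\le\tau_0$. For $\tau\ge e$, Proposition 2(b) and (E1) give
$$
G(u^\circ,\tau)-G(u^\circ,1)\ge(n-bs)\log\tau-0.55n\ge0.35\,n\log\tau .
$$
The right side of (5.5) is at least $-0.27\,n\log\tau$, so Lemma 2(a) excludes $\tau\ge e$. Thus a mode exists and $\tau_0<\hat\tau<e\le\tau_2$.

At $\tau=\hat\tau$, conditions (C1) and (C2) hold, with
$$
V\le2e\sqrt{2/\zeta}\,B,\qquad\sqrt\omega\min_{j\in\mathcal A}|\theta_j|\ge\sqrt{\zeta/2}\,\lambda .
$$
For small $c$, (B4) gives both smallness conditions of Lemma 3. Together with (5.4), this proves the theorem for normal errors.

For the other error laws, only the probabilities of (E1)–(E3) and (5.4) need attention, since the deterministic argument works for any fixed $\tau_0\in(0,1)$. Bernstein's inequality handles (E1). On (E1), the density of $\epsilon$ is at most $K^n$, and hence at most $(5K)^n$ times the standard normal density. Since $f(\ell)\to\infty$, we can choose $\tau_0$ so that $f(\ell_0)/4\ge1+\log(5K)$. With $\zeta$ and $c$ chosen as for (5.3), the probability that (E1) holds and (E3) fails is at most $Ce^{-n}$.

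If $\Pi_1$ is a projection of rank at most $j$, averaging the moment generating function bound over a normal vector gives $\mathbb E\exp\{\|\Pi_1\epsilon\|^2/(4K)\}\le2^{j/2}$. So (E2) fails with probability at most $\sum_{j\ge1}\{\sqrt2\,p\,e^{-\tau_0^2\lambda^2/(16K)}\}^j$. Finally, (5.4) fails with probability at most $2pe^{-\lambda^2/(2K)}$. Both bounds are at most $Ce^{-c\lambda^2}$ when $\lambda^2\ge C\log p$. ∎

**Proof of Corollary 1.** Under (3.2), Proposition 2(a) gives $\lambda^2\ge4\log p$, and the choice $x=\sqrt{\log p}$ gives $\lambda^2=O(\log p)$. Also $P(t)=O(s\log p)$. We may thus take $\delta=1$ and an integer $k=O(s)$ in Theorem 2, with $k,s\le n/4$.

To bound $\kappa$, obtain $Z_{\mathcal A}$ by normalizing the columns of a standard normal matrix $\Gamma$. With probability tending to one, $\|\Gamma\|\le3\sqrt n$. For a unit vector $x$, a set $T\subset\mathcal A^c$ of size $\min(k,p-s)$, and $\rho\le1/12$, the lower tail of the chi-squared distribution gives
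$$
\mathbb P\{\mathrm{dist}(\Gamma x,\mathrm{span}\,Z_T)\le6\rho\sqrt n\}\le(12\rho)^{3n/4}.
$$
Take a union over the sets $T$ and over a $\rho$-net of the unit sphere with at most $(3/\rho)^s$ points. The total probability is at most $p^k(72\rho)^{n/2}$, which equals $2^{-n/2}$ for $\rho=p^{-2k/n}/144$. Outside these exceptional events, the distance is at least $3\rho\sqrt n$ for all unit $x$ and all $T$, so $\kappa\ge\rho$.

It follows that $\Lambda^2=O(\log p)$. For large $C$, (B3) holds and $B^2=O(s/m_n)\to0$. Theorem 2 now applies conditionally on $X$.

The converse uses the standard Fano argument, as in Wang, Wainwright, and Ramchandran (2010). Draw the support and the signs uniformly. Then $\mathbb E\|Zt\|^2\le st_{\min}^2$, so the mutual information between the support and $y$ is at most $(n/2)\log(1+st_{\min}^2/n)$. Since $\log\binom ps\ge(s/2)\log p\to\infty$, consistent recovery forces this bound to exceed $(s/4)\log p$ eventually. Apply $e^x-1\ge xe^{x/2}$ with $x=s\log p/(2n)$. ∎

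**Proof of Theorem 3.** Rescale $X$, $\beta^*$ and $\eta$ by fixed constants so that $\|z_j\|\le1$. This does not affect (3.3). The minimizer of $L(\cdot,\sigma_*)$ corresponds to $b=\alpha+1$, $g=\sqrt n\,\eta$ and $\hat\tau=1$. For the joint mode, $b$ and $g$ are asymptotically equivalent to these values. In either case, Proposition 2(a) and (b) show that (3.3) is equivalent to
$$
\lambda\to\infty,\qquad b=o(\sqrt n),\qquad P(\sqrt n)=o(n).\tag{5.6}
$$
The design assumption implies that the largest squared row norm of $X$ is $o(n)$. By Lindeberg's theorem, $Z'\epsilon$ has a nondegenerate normal limit, and $\hat\beta^\circ$ has the limit law stated in the theorem.

*Sufficiency.* The projection of $\epsilon$ onto the span of $Z$ is $O_p(1)$. So (E2) holds with probability tending to one for $\tau_0=1/2$ and $\zeta=1/4$. Uniformly in $u$,
$$
G(u,\tau)\ge n\log\tau+\frac{n+o_p(n)}{2\tau^2},
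$$
while $G(u^\circ,1)=n/2+o_p(n)$. The joint mode therefore exists with probability tending to one, and $\hat\tau\to1$ in probability.

Condition (C1) holds with a constant $\omega$, because $Q(d)\ge\zeta\|Zd\|^2/2$ and $\Omega$ is positive definite. The $|\theta_j|$, $j\in\mathcal A$, are of exact order $\sqrt n$, so (2.1) and (5.6) give (C2) and $V\to0$. Lemma 3 yields the correct support and $\hat u-u^\circ=o_p(1)$.

*Necessity.* Take $\beta^*=(\beta_1,0,\ldots,0)'$ with $\beta_1>0$. With probability tending to one, $\hat u$ has support $\{1\}$, $\hat u_1>0$, and stationarity gives
$$
h:=\frac{b\hat\tau^2}{g\hat\tau+\hat u_1}=\|z_1\|^2(u_1^\circ-\hat u_1).
$$
Thus $u_1^\circ-t_1\ge\hat u_1-t_1$, and the two sides have the same limit law. The difference of their arctangents is bounded, is nonnegative with probability tending to one, and has mean tending to zero. By tightness, $u_1^\circ-\hat u_1=o_p(1)$, so $h=o_p(1)$.

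For the joint mode, stationarity in $\tau$ reads $n\hat\tau^2=\|\hat r\|^2+h\hat u_1$, where $\hat r$ is the residual. Hence $\hat\tau\to1$ in probability. In both cases it follows that $b=o(g+\sqrt n)$.

Optimality of $\hat u_2=0$ gives $|z_2'\hat r|\le\lambda\hat\tau$. Since $z_2'\hat r=z_2'r+o_p(1)$ has a nondegenerate normal limit, $\lambda\to\infty$. Then $g\le b/\lambda=o(b)$, and so $b=o(\sqrt n)$.

Finally, $G(\hat u,\hat\tau)\le G(0,\hat\tau)$ gives $P(\hat u_1/\hat\tau)\le(u_1^\circ)^2/(2\hat\tau^2)$. By Proposition 2(b), $P(\sqrt n)\le P(\hat u_1/\hat\tau)+O_p(b)$. Therefore $\limsup P(\sqrt n)/n\le\beta_1^2/(2\sigma_*^2)$. As $\beta_1>0$ is arbitrary, (5.6) holds. ∎
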